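# Optimal estimation of stability regions of SGD with constant learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constant learning rate for stochastic gradient descent (SGD) should be large enough to make progress and small enough that nearby trajectories do not separate. Goldreich, Bonnerjee, Lei, Li and Wu estimated, with error $O_{\mathbb P}(\log n/\sqrt n)$, the rate at which a fixed number $\ell$ of steps stops contracting in $p$-th moment. Long-run stability is decided by the limit $\ell=\infty$, which their theorem does not reach. We first show that the optimal error under their moment conditions is $\sqrt{\log n/n}$. For quadratic losses, we then obtain error $O(n^{-1/2})$ simultaneously at all lags, including $\ell=\infty$, without any irreducibility or spectral gap condition. In dimension $d$, the number of observations needed to locate the infinite-lag edge is of order $\log d$ when $p$ is an even integer, and is polynomial in $d$ for every other $p>1$. For general losses, a particle estimator attains $n^{-1/2}$ if transient growth is bounded, while smoothness and strong convexity alone allow no rate better than $1/\log n$.

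## 1 Introduction

The stability of constant learning rate SGD is closely tied to products of random matrices. Their growth determines the tails of the iterates [10, 5], the mean-square threshold near a minimum [16], and the minima that SGD can reach [4]. These results describe stability when the data distribution is known. A user who has only a sample must estimate the threshold.

Goldreich, Bonnerjee, Lei, Li and Wu [7] formulated this statistical problem. They defined the *edge of stability of lag $\ell$*, written $\gamma_\ell$, and gave an estimator with error $O_{\mathbb P}(\log n/\sqrt n)$ for fixed $\ell$ and $d$ [7, Theorem 4.4]. They also defined $\gamma_\infty$, the first zero of the moment Lyapunov exponent, where long-run instability begins. Their result leaves open whether the rate is optimal, whether $\gamma_\infty$ can be estimated, and how the error depends on $d$. We address these three questions.

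### 1.1 Main Contributions

**The optimal rate at a fixed lag.** We start with the estimator of [7]. As there, the expansion curve must cross level 1 with positive slope.

**Theorem 1.1** (Theorems 4.1 and 5.1, informal)**.** *Under the moment conditions of [7], the expected error is $O(\sqrt{\log n/n})$. Already at $\ell=1$, no estimator does uniformly better. With slightly more moments the error is $O(n^{-1/2})$.*

**All lags at once.** For quadratic losses, we prove that the growth rate per step is Lipschitz in the data distribution, with a constant independent of the lag.

**Theorem 1.2** (Theorem 4.3, informal)**.** *For quadratic losses, a plug-in estimator has error $O(n^{-1/2})$ simultaneously over all $1\le\ell\le\infty$ whose crossing slopes are bounded below. For $\gamma_\infty$ and $p>1$, strong convexity and $2p$ moments of the Hessian suffice.*

**The role of the dimension.** The difficulty of the problem turns out to depend on the parity of $p$.

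**Theorem 1.3** (Theorem 5.2, informal)**.** *Let $p>1$ and let the sample Hessians be well conditioned. If $p$ is an even integer, the minimax error for $\gamma_\infty$ is of order $\min\{1,\sqrt{\log(2d)/n}\}$. Otherwise it lies between two quantities of the form $\min\{1,d^{c}/\sqrt n\}$ with $c>0$.*

**Beyond quadratic losses.** Theorem 4.5 gives a root-$n$ estimator of $\gamma_\infty$ for general losses with bounded transient growth. Theorem 5.3 shows that some assumption beyond smoothness and strong convexity is necessary.

**Notation.** We write $|\cdot|$ for Euclidean and operator norms, $\mathbb S$ for the unit sphere of $\mathbb R^d$, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The index $p\ge1$ is fixed. Constants $c,C$ may change between lines, and $c_p,C_p$ depend only on $p$.

## 2 Edge of stability: preliminaries

Let $\xi_1,\xi_2,\dots$ be i.i.d., let $g(\cdot,\xi)\in\mathcal C^2(\mathbb R^d)$, and let $F^\gamma_\xi(\theta)=\theta-\gamma\nabla g(\theta,\xi)$. Fix a compact convex set $\mathcal D$ and an interval $\Gamma=[a,b]$ with $0<a<b$. Let $J^\gamma_{i,\ell}(\theta)$ be the Jacobian of $F^\gamma_{\xi_{i+\ell-1}}\circ\dots\circ F^\gamma_{\xi_i}$.

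### 2.1 Maximal expansion parameters

**Definition 2.1.** For finite $\ell$, the maximal expansion parameter and its value per step are
$$L^\ell(\gamma)=\sup_{\theta\in\mathcal D,\,u\in\mathbb S}\mathbb E|J^\gamma_{1,\ell}(\theta)u|^p,\qquad R_\ell(\gamma)=L^\ell(\gamma)^{1/\ell}.$$
Put $R_\infty=\limsup_\ell R_\ell$. For $1\le\ell\le\infty$, put $\gamma_\ell=\inf\{\gamma>0:R_\ell(\gamma)\ge1\}$.

This is the derivative form of the definition in [7], and $\log R_\infty$ is the Lyapunov exponent considered there. For a function $f$ on $\Gamma$, define its first crossing
$$\mathsf c(f)=\inf\big(\{\gamma\in\Gamma:f(\gamma)\ge1\}\cup\{b\}\big).$$
Apart from the convention used when there is no crossing, the estimator of [7] is
$$\widehat\gamma_{\ell,n}=\mathsf c(\widehat L^{\ell,n}),\qquad \widehat L^{\ell,n}(\gamma)=\sup_{\theta\in\mathcal D,\,u\in\mathbb S}\frac1n\sum_{i=1}^n|J^\gamma_{i,\ell}(\theta)u|^p .$$

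### 2.2 Crossing the edge

**Assumption 2.2** (Crossing at lag $\ell$)**.** We have $\gamma_\ell\in\Gamma$, and for some $\kappa>0$,
$$R_\ell(\gamma)\le1-\kappa(\gamma_\ell-\gamma)\ \text{ on }[a,\gamma_\ell],\qquad R_\ell(\gamma)\ge1+\kappa(\gamma-\gamma_\ell)\ \text{ on }[\gamma_\ell,b].$$

The proof of [7, Theorem 4.4] divides by the derivative of $L^\ell$ at $\gamma_\ell$, so it implicitly takes this derivative to be nonzero. Together with continuity, that gives Assumption 2.2 on $[a,b']$ for some $b'>\gamma_\ell$. Shrinking the interval only truncates the estimator at $b'$, so our bounds imply $O_{\mathbb P}$ bounds in that setting.

The function $L^1$ is convex. Hence at $\ell=1$ the assumption holds whenever $a<\gamma_1\le b$, with $\kappa=(1-L^1(a))/(\gamma_1-a)$.

**Lemma 2.3.** *Under Assumption 2.2, for any function $f$ and any $k\ge1$,*
$$|\mathsf c(f)-\gamma_\ell|\le\kappa^{-1}\sup_\Gamma|f-R_\ell^k|.$$

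## 3 Theoretical results on maximal expansion parameters

### 3.1 Asymptotics at a fixed lag

**Assumption 3.1** (Moments)**.** Let $B$ and $\Lambda$ be the supremum norm and the Lipschitz constant of $(\theta,\gamma,u)\mapsto J^\gamma_{1,\ell}(\theta)u$ on $\mathcal D\times\Gamma\times\mathbb S$. Then $\mathbb EB^{2p}+\mathbb E\Lambda^p\le M<\infty$.

These are conditions (6) and (7) of [7], where the proofs are written for $\ell=1$. If the maps preserve $\mathcal D$, the one-step conditions imply the $\ell$-step ones. Indeed, in terms of the independent one-step pairs $(B_i,\Lambda_i)$, the chain rule gives $B\le\prod_iB_i$ and $\Lambda\le\prod_iB_i+C\sum_j\Lambda_j\prod_{i\ne j}(1+B_i)^2$.

**Theorem 3.2.** *Fix $\ell<\infty$. Under Assumption 3.1, for $n\ge2$,*
$$\mathbb E\sup_\Gamma|\widehat L^{\ell,n}-L^\ell|\le C\sqrt{\log n/n},$$
*where $C$ depends only on $p,\ell,d,\mathcal D,\Gamma,M$. If in addition $\mathbb E\Lambda^{2p}<\infty$, or $\mathbb EB^q<\infty$ for some $q>2p$, the left side is $O(n^{-1/2})$.*

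### 3.2 Bounds that are uniform in the lag

Call the loss *quadratic* if its Hessian $H=H(\xi)$ does not depend on $\theta$. This covers least squares and ridge regression with any batch size. The Jacobian is then
$$\Pi_\ell=A_\ell\cdots A_1,\qquad A_i=I-\gamma H(\xi_i).$$
Even for $d=1$, the summands of $\widehat L^{\ell,n}$ have relative variance $(\mathbb E|A|^{2p}/(\mathbb E|A|^p)^2)^\ell-1$. This grows exponentially unless $|A|$ is constant, so large lags call for another estimator.

Let $Q$ be any law of a symmetric $d\times d$ matrix $A$ with finite $p$-th moment. Put $L^\ell[Q]=\sup_{u\in\mathbb S}\mathbb E|\Pi_\ell u|^p$ and define $R_\ell[Q]$ accordingly. By submultiplicativity, $R_\infty=\lim_\ell R_\ell=\inf_\ell R_\ell$.

**Lemma 3.3.** *For every such $Q$ and every $k\ge0$,*
$$R_\infty^k\le L^k\le\mathbb E|\Pi_k|^p\le d^{5p/2}R_\infty^k .$$

The constant does not depend on $Q$, so the lemma applies to empirical laws too. Let $\widetilde R_{\ell,n}(\gamma)$ be $R_\ell$ evaluated at the empirical law of $A_1,\dots,A_n$. For finite $\ell$, it is based on all $n^\ell$ products that can be formed from the sample. Define
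$$\Delta(Q,Q')=\sup_{u,w\in\mathbb S}\big|\mathbb E_Q|w^\top Au|^p-\mathbb E_{Q'}|w^\top Au|^p\big|,\qquad \sigma^2=\mathbb E(1+b|H|)^{2p}.$$

**Theorem 3.4.** *For any two laws of symmetric matrices with finite $p$-th moments,*
$$\sup_{1\le\ell\le\infty}\big|R_\ell[Q]-R_\ell[Q']\big|\le d^{6p}\Delta(Q,Q').\tag{1}$$
*For a quadratic loss, the error $\mathcal E_n=\sup_{1\le\ell\le\infty}\sup_\Gamma|\widetilde R_{\ell,n}-R_\ell|$ satisfies*
$$\mathbb E\,\mathcal E_n\le C_p\,d^{6p+1/2}\sigma/\sqrt n.\tag{2}$$

Symmetry is essential here. If $A$ equals $e_1e_2^\top$ with probability $1-\varepsilon$ and $e_2e_1^\top$ otherwise, then $R_\infty=\sqrt{\varepsilon(1-\varepsilon)}$, which is not Lipschitz in $\varepsilon$.

## 4 Edge of stability: estimation

Lemma 2.3 with $k=\ell$ and Theorem 3.2 give the first improvement of [7, Theorem 4.4].

**Theorem 4.1.** *Fix $\ell<\infty$. Under Assumptions 2.2 and 3.1, for $n\ge2$,*
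$$\mathbb E|\widehat\gamma_{\ell,n}-\gamma_\ell|\le C\kappa^{-1}\sqrt{\log n/n}.$$
*Under either additional moment condition of Theorem 3.2, the left side is $O(n^{-1/2})$.*

At infinite lag, the crossing condition for quadratic losses follows from strong convexity.

**Lemma 4.2.** *Let $p>1$, and let the loss be quadratic with $\mathbb E|H|^p<\infty$ and $\mathbb EH\succeq\mu I$, $\mu>0$. Then $0<\gamma_\infty\le2/\mu$. On every $\Gamma$ containing $\gamma_\infty$, Assumption 2.2 holds at $\ell=\infty$ with*
$$\kappa=c_p\,ab^{-2}\big(\min\{a\mu,1\}/d\big)^{2\max\{p,2\}}.$$

Combining Lemma 2.3, Theorem 3.4 and Lemma 4.2 gives our main upper bound.

**Theorem 4.3.** *Let the loss be quadratic with $\sigma<\infty$, and put $\widetilde\gamma_{\ell,n}=\mathsf c(\widetilde R_{\ell,n})$.*

*(i) Let $\mathcal L\subset\mathbb N_+\cup\{\infty\}$ be a set of lags at which Assumption 2.2 holds, with constants $\kappa_\ell$. Then*
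$$\mathbb E\sup_{\ell\in\mathcal L}\kappa_\ell|\widetilde\gamma_{\ell,n}-\gamma_\ell|\le C_p\,d^{6p+1/2}\sigma/\sqrt n .$$

*(ii) If $p>1$, $\mathbb EH\succeq\mu I$ with $\mu>0$, and $\gamma_\infty\in\Gamma$, then*
$$\mathbb E|\widetilde\gamma_{\infty,n}-\gamma_\infty|\le C\,d^{8p+3}\sigma/\sqrt n,\qquad C=C(p,a,b,\mu).$$

The plug-in estimator can be expensive to evaluate. We next give an estimator that uses at most $n$ gradients and $n$ Hessian-vector products per candidate learning rate. It is also defined for losses that are not quadratic.

**Assumption 4.4** (Bounded transients)**.** A set $\mathcal X\supset\mathcal D$ is preserved by all $F^\gamma_\xi$ with $\gamma\in\Gamma$. There are $D\ge1$ and a known probability measure $\nu$ on $\mathcal X\times\mathbb S$ such that, for all $\gamma\in\Gamma$ and $k\ge0$, the function $h_k(\theta,u)=\mathbb E|J^\gamma_{1,k}(\theta)u|^p$ satisfies
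$$\sup_{\mathcal X\times\mathbb S}h_k\le DR_\infty(\gamma)^k,\qquad \int h_k\,d\nu\ge D^{-1}R_\infty(\gamma)^k.$$
Moreover, $\mathbb E|J^\gamma_{1,1}(\theta)u|^{2p}\le D^2$ on $\mathcal X\times\mathbb S$.

For quadratic losses this holds with $\mathcal X=\mathbb R^d$, $D=\max\{d^{5p/2},\sigma\}$, and $u$ uniform on the coordinate vectors. This follows from Lemma 3.3 and $|\Pi_k|^p\le d^{p-1}\sum_j|\Pi_ke_j|^p$.

Choose an integer $T\le n$. Put $N=\lfloor n/T\rfloor$, $Z_0=1$ and $\nu_0=\nu$. For $j=1,\dots,T$:

1. Draw $N$ independent pairs $(\theta_i,u_i)$ from $\nu_{j-1}$, and give each an unused observation $\xi_{ji}$.
2. Put $v_i=\nabla F^\gamma_{\xi_{ji}}(\theta_i)u_i$ and $Z_j=Z_{j-1}N^{-1}\sum_i|v_i|^p$.
3. Let $\nu_j$ put mass proportional to $|v_i|^p$ on $(F^\gamma_{\xi_{ji}}(\theta_i),v_i/|v_i|)$. If all $v_i$ vanish, put $\nu_j=\nu$.

Run this on the same sample for each $\gamma\in\Gamma\cap(a+T^{-1}\mathbb Z)$. Let $\check\gamma_n$ be the first grid point with $Z_T\ge1$, or $b$ if there is none.

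**Theorem 4.5.** *Suppose that Assumption 4.4 holds, and that Assumption 2.2 holds at $\ell=\infty$. Let $\alpha\in(0,1)$ and $T=\lfloor\sqrt{\alpha n}/(6D^4)\rfloor\ge1$. Then*
$$\mathbb P\big(|\check\gamma_n-\gamma_\infty|>C/\sqrt n\big)\le\alpha,\qquad C=C(\alpha,D,\kappa).$$

## 5 Tightness of the rates

The *minimax risk* over a class of models is the infimum, over estimators that observe $n$ sample losses, of the worst expected absolute error.

### 5.1 Tightness at a fixed lag

**Theorem 5.1.** *Let $d=\ell=1$, $\mathcal D=[0,1]$ and $\Gamma=[1,2]$. Consider all models with $g''\ge1$ that satisfy Assumption 2.2 with $\kappa=1/2$ and Assumption 3.1 with a sufficiently large $M=M(p)$. For large $n$, the minimax risk for $\gamma_1$ is at least $c_p\sqrt{\log n/n}$.*

### 5.2 Dependence on the dimension

Let $\mathfrak M(n,d)$ be the minimax risk for $\gamma_\infty$ over quadratic losses with $I\preceq H\preceq KI$ almost surely.

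**Theorem 5.2.** *Let $p>1$ and $K\ge K_0(p)$, where $K_0(p)$ is a sufficiently large constant. The following hold for all $n,d\ge1$, with $c,C>0$ depending only on $p$ and $K$.*

*(i) If $p$ is an even integer,*
$$c\min\{1,\sqrt{\log(2d)/n}\}\le\mathfrak M(n,d)\le C\min\{1,\sqrt{\log(2d)/n}\}.$$

*(ii) Otherwise, there is $\eta=\eta(p)>0$ such that*
$$c\min\{1,\sqrt{d^{\eta}/n}\}\le\mathfrak M(n,d)\le C\min\{1,d^{8p+3}/\sqrt n\}.$$

*Both upper bounds are attained by $\widetilde\gamma_{\infty,n}$ with $\Gamma=[1/K,2]$.*

For example, order $\log d$ observations locate the second-moment and fourth-moment edges to a small fixed accuracy. The third-moment edge requires a power of $d$. When $d=1$, all lags have the same edge, so the theorem also shows that $n^{-1/2}$ is optimal at every lag.

### 5.3 A barrier for general losses

**Theorem 5.3.** *There are smooth losses $g_0,g_1$ on $\mathbb R^2$ and a rectangle $\mathcal D$ with the following properties. Both Hessians lie between $I/5$ and $2I$ and have bounded derivatives, and both gradient steps preserve $\mathcal D$ for $0<\gamma\le2$. If $g_1$ is drawn with an unknown probability $s$ and $g_0$ otherwise, the minimax risk for $\gamma_\infty$ is at least $c_p/\log n$ for all $n\ge2$.*

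## 6 Conclusions and Discussion

For quadratic losses, the learning rate at which long-run moment instability begins can be estimated at the parametric rate. The number of observations this takes in high dimension depends on whether $p$ is even. For general strongly convex losses, rare observations can repeatedly restart a long period of expansion, and this rules out polynomial rates.

Several questions remain. The powers of $d$ in Theorem 5.2(ii) do not match. The crossing condition is still a hypothesis for $1<\ell<\infty$, and for $p=1$ at infinite lag. We have verified Assumption 4.4 only for quadratic losses, and it would be useful to establish it for generalized linear models.

---

Appendix A discusses earlier work and the sources of the techniques. Appendices B–E contain the proofs.

## A Related Literature

The closest work is [7], from which we take the problem and the fixed-lag estimator. Mulayoff and Michaeli [16] give the exact mean-square threshold for known Hessians. The papers [2, 13] measure stability boundaries of quadratic models numerically. Data-driven methods for switched systems [12] concern worst-case products rather than moments. We know of no earlier minimax rates for $\gamma_\ell$ or $\gamma_\infty$.

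For matrix products, $R_\infty^{1/p}$ is known as the $p$-radius. Its tensor formula for even $p$ is classical [18]. Guivarc'h and Le Page [9] prove $\mathbb E|\Pi_k|^p\le CR_\infty^k$ under irreducibility and proximality, with $C$ depending on the law. Morris [15] proves continuity in the law without these conditions. His Proposition 3.1 combines the norm (3) below with John's theorem to obtain a bound after a change of basis. We follow that argument, and our additional step is to remove the change of basis by reversing the product. Damek and Mentemeier [5] prove monotonicity of the tail index in the learning rate under rotational invariance, which is related to Lemma 4.2.

The proof of Theorem 3.2 uses standard empirical process tools [21]. The resolvent estimate inside Lemma 4.2 is of the type studied in [6], and the use of Blaschke products follows [17]. The particle scheme is a form of the resampled Monte Carlo method of [22], and its variance analysis is in the spirit of [3].

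The parity effect comes from the failure of the Hardy–Littlewood majorant property at non-even exponents [1]. That failure was amplified to a power loss by product constructions in [8, 14]. We adapt this idea so that the amplification is carried out by SGD with bounded Hessians.

## B Proofs of §2

### B.1 Proof of Lemma 2.3

The inequalities of Assumption 2.2 also hold for $R_\ell^k$, since $x^k\le x$ on $[0,1]$ and $x^k\ge x$ on $[1,\infty)$. Let $\delta=\kappa^{-1}\sup_\Gamma|f-R_\ell^k|$. Then $f<1$ to the left of $\gamma_\ell-\delta$. Also, either $\gamma_\ell+\delta>b$ or $f(\gamma_\ell+\delta)\ge1$. □

## C Proofs of §3

We use the following consequence of the bracketing bounds in [21, Theorems 2.7.11 and 2.14.2].

**Lemma C.1.** *Let $\Phi$ lie in a ball of radius 2 in $\mathbb R^m$, and let $0<\alpha\le1$. Let $f_1,\dots,f_n$ be i.i.d. random functions on $\Phi$ with $|f_1|\le W$ and $|f_1(\varphi)-f_1(\varphi')|\le W|\varphi-\varphi'|^\alpha$. Then, for a universal $C$,*
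$$\mathbb E\sup_\Phi\Big|\sum_{i=1}^n(f_i-\mathbb Ef_i)\Big|\le C\sqrt{mn/\alpha}\,\|W\|_2 .$$

### C.1 Proof of Theorem 3.2

Put $\varphi=(\theta,\gamma,u)$ and $f_i(\varphi)=|J^\gamma_{i,\ell}(\theta)u|^p$. The error is at most $n^{-1}\sup_\varphi|\sum_i(f_i-\mathbb Ef_i)|$. Split the indices by residue modulo $\ell$. Each class consists of at most $n$ i.i.d. terms, and it suffices to treat one class.

The function $f_1$ has Lipschitz constant at most $pB^{p-1}\Lambda$, which is integrable by Hölder's inequality. Passing to a $1/n$-net $\mathcal N$ therefore changes the expected supremum of the centered sum by $O(1)$. We may take $|\mathcal N|\le(Cn)^{2d+1}$. Symmetrization and the maximal inequality for Rademacher sums bound the expected maximum over the net by
$$2\sqrt{2\log(2|\mathcal N|)}\;\mathbb E\Big(\sum_i\sup_\varphi f_i^2\Big)^{1/2}\le C\sqrt{n\log n}.$$
This proves the first claim.

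For $0<\alpha\le1$, interpolating the Lipschitz bound with $0\le f_1\le B^p$ gives
$$|f_1(\varphi)-f_1(\varphi')|\le pB^{p-\alpha}\Lambda^\alpha|\varphi-\varphi'|^\alpha .$$
If $\mathbb E\Lambda^{2p}<\infty$, the coefficient is square integrable for $\alpha=1$. If $\mathbb EB^q<\infty$ with $q>2p$, it is square integrable when $(2p-2\alpha)/q+2\alpha/p\le1$, which holds for small $\alpha$. Rescale $\varphi$ and apply Lemma C.1. □

### C.2 Proof of Lemma 3.3

The idea is that a diagonal change of basis cannot shrink both an entry and its transposed entry.

Only the last inequality needs proof. Take $s>R_\infty^{1/p}$ and define
$$V(u)=\Big(\sum_{k\ge0}s^{-kp}\sum_{i=1}^d\mathbb E|(\Pi_ku)_i|^p\Big)^{1/p},\qquad\Pi_0=I.\tag{3}$$
The series converges and defines a norm. Shifting the index gives
$$\|V(Au)\|_p\le sV(u).\tag{4}$$
By iteration, $\|V(\Pi_ku)\|_p\le s^kV(u)$.

John's theorem provides a positive definite $S$ with $|Su|\le V(u)\le\sqrt d\,|Su|$. Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $S$, with eigenvalues $\lambda_i$. Since $\lambda_i|v_i^\top\Pi_kv_j|\le V(\Pi_kv_j)$,
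$$\|v_i^\top\Pi_kv_j\|_p\le\sqrt d\,s^k\lambda_j/\lambda_i .$$
The factors are symmetric and i.i.d., so $\Pi_k^\top=A_1\cdots A_k$ has the law of $\Pi_k$. The left side is therefore symmetric in $i$ and $j$, and hence is at most $\sqrt d\,s^k$. Summing over the $d^2$ entries gives $\|\Pi_k\|_p\le d^{5/2}s^k$. Let $s\downarrow R_\infty^{1/p}$. □

### C.3 Proof of Theorem 3.4

We exchange the factors one at a time. Lemma 3.3 controls the products on both sides of the exchanged factor.

Write $\Delta=\Delta(Q,Q')$. Let $G$ be a standard Gaussian vector. For a fixed matrix $Y$ and vector $x$,
$$|Yx|^p=\mathbb E|(Y^\top G)^\top x|^p/\mathbb E|G_1|^p.$$
Since $\|G\|_p\le d\|G_1\|_p$, it follows that, for every fixed $v$,
$$\big|\mathbb E_Q|YAv|^p-\mathbb E_{Q'}|YAv|^p\big|\le d^p\Delta\,|Y|^p|v|^p .$$
Let $A_i\sim Q$ and $A_i'\sim Q'$ be independent. Apply this bound conditionally with $Y=A_\ell\cdots A_{j+1}$ and $v=A'_{j-1}\cdots A'_1u$, and sum over $j$. Lemma 3.3 gives
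$$|L^\ell[Q]-L^\ell[Q']|\le d^{6p}\Delta\sum_{j=1}^\ell R_\infty[Q]^{\ell-j}R_\infty[Q']^{j-1}.$$
Put $x=R_\ell[Q]$ and $y=R_\ell[Q']$. The sum is at most $\sum_jx^{\ell-j}y^{j-1}$, while the left side equals $|x-y|\sum_jx^{\ell-j}y^{j-1}$. Thus $|x-y|\le d^{6p}\Delta$. Letting $\ell\to\infty$ completes the proof of (1).

For (2), apply Lemma C.1 to $|w^\top(I-\gamma H)u|^p$, with $\varphi=(\gamma/b,u,w)$, $\alpha=1$ and $W=2p(1+b|H|)^p$. Then use (1). □

## D Proofs of §4

### D.1 Proof of Lemma 4.2

A smaller SGD step is a convex combination of a larger step and the identity. We show that these two maps are separated in the norm (3), and then use uniform convexity. Write $r=R_\infty^{1/p}$.

*Step 1: existence of the edge.* By (1), $r$ is continuous. Jensen's inequality gives $r(\gamma)\ge|I-\gamma\mathbb EH|$, so $\gamma_\infty\le2/\mu$. As $\gamma\downarrow0$, the quantity
$$\gamma^{-1}\sup_{u\in\mathbb S}\big||u-\gamma Hu|^p-1+p\gamma u^\top Hu\big|$$
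tends to zero and is dominated by $2p(1+|H|)^p$. Hence $R_\infty(\gamma)\le L^1(\gamma)\le1-p\mu\gamma+o(\gamma)$. It follows that $\gamma_\infty>0$ and $r(\gamma_\infty)=1$.

*Step 2: separation.* Fix $\gamma>0$ and $s>\max\{r(\gamma),1\}$. Let $V$ be the norm (3) for $A=I-\gamma H$, and put
$$U=\tfrac12(I+\mathbb EA/s),\qquad\delta=\tfrac12\min\{\gamma\mu,1\}.$$
By (4) and Jensen's inequality, $\mathbb EA/s$ and $U$ do not increase $V$. The eigenvalues $\lambda_j$ of the symmetric matrix $U$ therefore lie in $[0,1-\delta]$. Consider
$$\beta(z)=\prod_{j=1}^d\frac{z-\lambda_j}{1-\lambda_jz}=\sum_{k\ge0}\beta_kz^k.$$
We have $\beta(1)=1$ and $\beta(U)=0$. Put $x=\delta/(4d)$. On the circle $|z|=1+x$, the $j$-th factor has modulus at most
$$\frac{1+x-\lambda_j}{1-\lambda_j(1+x)}\le1+\frac{2x}{\delta-x}\le1+\frac1d.$$
Cauchy's estimate gives $|\beta_k|\le e(1+x)^{-k}$. Now $u=\sum_k\beta_k(u-U^ku)$ and $V(u-U^ku)\le kV(u-Uu)$. Consequently,
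$$V(u)\le\frac{e(1+x)}{x^2}V(u-Uu)\le\frac{25d^2}{\delta^2}\,V(u-\mathbb EAu/s).\tag{5}$$

*Step 3: uniform convexity.* For $p>1$, any two elements of the unit ball of $L^p$ at distance at least $\varepsilon$ have a sum of norm at most $2-c_p\varepsilon^{\max\{p,2\}}$ [11]. By (3), random vectors $Y$ with norm $\|V(Y)\|_p$ embed isometrically in an $L^p$ space.

Let $V(u)=1$. By (4), both $u$ and $Au/s$ lie in the unit ball. By (5) and Jensen's inequality, their distance is at least $\delta^2/(25d^2)$. Their sum thus has norm at most $2-\omega(\gamma)$, where
$$\omega(\gamma)=c_p\big(\min\{\gamma\mu,1\}/d\big)^{2\max\{p,2\}}.$$
For $0<t<1$, we have $(I-t\gamma H)u=(1-t)u+ts(Au/s)$. Split off $t(1-t)(u+Au/s)$ and apply the triangle inequality:
$$\|V((I-t\gamma H)u)\|_p\le1-t+ts-\omega(\gamma)t(1-t).$$
Iterating shows that the right side bounds $r(t\gamma)$. Letting $s$ decrease, we obtain
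$$r(t\gamma)\le1-t+t\max\{r(\gamma),1\}-\omega(\gamma)t(1-t).\tag{6}$$

Taking $\gamma=\gamma_\infty$ in (6) gives $r(t\gamma_\infty)\le1-\omega(a)t(1-t)$. Taking $\gamma>\gamma_\infty$ and $t=\gamma_\infty/\gamma$ gives $r(\gamma)\ge1+\omega(a)(1-\gamma_\infty/\gamma)$. So $r$ satisfies both crossing inequalities on $\Gamma$ with $\kappa=\omega(a)a/b^2$. The same then holds for $R_\infty=r^p$. □

### D.2 Proof of Theorem 4.5

Fix $\gamma$ and $k\le T$, and write $R=R_\infty(\gamma)$. For $0\le j\le k$, put $Y_j=Z_j\int h_{k-j}\,d\nu_j$. Given the earlier generations, $Y_j$ is $Z_{j-1}$ times the average of the $N$ i.i.d. variables
$$|v_i|^p\,h_{k-j}\big(F^\gamma_{\xi_{ji}}(\theta_i),v_i/|v_i|\big),$$
read as zero when $v_i=0$. By the chain rule, their mean is $\int h_{k-j+1}\,d\nu_{j-1}$. Their second moment is at most $D^4R^{2(k-j)}$. Thus $(Y_j)$ is a martingale from $\int h_k\,d\nu$ to $Z_k$, and
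$$D^{-1}R^k\le\mathbb EZ_k\le DR^k.$$

Suppose $R\ge1$, and put $w_k=R^{-2k}\operatorname{Var}Z_k$. Summing the conditional variances gives
$$w_k\le\frac{D^4}N\sum_{j=0}^{k-1}(D^2+w_j).$$
Since $N\ge n/(2T)$, we have $\tau:=D^4T/N\le\alpha/(18D^4)$. Induction gives $w_k\le2\tau D^2\le D^2$ for all $k\le T$. By Chebyshev's inequality,
$$\mathbb P\big(Z_T<R^T/(2D)\big)\le8\tau D^4\le\alpha/2.\tag{7}$$

Choose $x$ such that $1+\kappa x\ge2D$ and $De^{-\kappa x}/(1-e^{-\kappa})\le\alpha/2$. At the first grid point not below $\gamma_\infty+x/T$, we have $R^T\ge2D$. So (7) gives $\check\gamma_n\le\gamma_\infty+(x+1)/T$ with probability at least $1-\alpha/2$. If there is no such grid point, the same bound follows from $\check\gamma_n\le b$.

For $\gamma\le\gamma_\infty$, Markov's inequality gives $\mathbb P(Z_T\ge1)\le De^{-\kappa T(\gamma_\infty-\gamma)}$. The sum of these bounds over grid points below $\gamma_\infty-x/T$ is at most $\alpha/2$. Hence $|\check\gamma_n-\gamma_\infty|\le(x+1)/T$ with probability at least $1-\alpha$. □

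## E Proofs of §5

We use Le Cam's bound [20, Chapter 2] in the following form. Take two mixtures of sample laws, on which the edge is constantly $\gamma'$ and $\gamma''$ respectively. If their total variation distance is at most $1/2$, the minimax risk is at least $|\gamma'-\gamma''|/4$.

Two of the proofs use the same *coin experiment*. An observation is blank with probability $1-\pi$. Otherwise it consists of $m$ independent bits $\zeta_1,\dots,\zeta_m$. Under $P_0$ the bits are fair, and under $P_j$ the mean of bit $j$ is changed to $1/2+t$. The one-observation likelihood ratios satisfy $\mathbb E_0[l_jl_k]=1+4\pi t^2\mathbf 1_{j=k}$. Hence
$$\chi^2\Big(\frac1m\sum_{j=1}^mP_j^{\otimes n},\,P_0^{\otimes n}\Big)=\frac{(1+4\pi t^2)^n-1}m.$$
Total variation is at most $\frac12\sqrt{\chi^2}$, so Le Cam's bound applies whenever
$$4\pi t^2n\le\log(1+m).\tag{8}$$

### E.1 Proof of Theorem 5.1

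Take $m=\lceil n^{1/(4p)}\rceil$ and $\pi=m^{-2p}$, and choose $t$ to give equality in (8). For large $n$, we have $m\ge2$ and $t\le1/2$. Let $\phi\ge0$ be smooth, supported in $[0,1]$, with maximum 1. Define $g$ by $g(0)=g'(0)=0$ and
$$g''(\theta)=1+m\sum_{j=1}^m\zeta_j\,\phi(m\theta-j+1),$$
where $\zeta=0$ for a blank observation. On blank observations, $B,\Lambda\le C$. On the others, $B\le Cm$ and $\Lambda\le Cm^2$. So Assumption 3.1 holds with $M$ depending only on $p$.

Let $q\in\{1/2,1/2+t\}$ be the largest mean of a bit. On $[1,2]$,
$$L^1(\gamma)=(\gamma-1)^p+\pi q\big[(\gamma-1+\gamma m)^p-(\gamma-1)^p\big].$$
The function $L^1$ is convex, with $L^1(0)=1$, $L^1(1)\le1/2$ and $L^1(2)>1$. Thus $\gamma_1\in(1,2)$, and Assumption 2.2 holds with $\kappa=1/2$.

On $[1,2]$, the derivative of $L^1$ is bounded by $C_p$, and increasing $q$ by $t$ increases $L^1$ by at least $\pi tm^p=t\sqrt\pi$. The two edges therefore differ by at least $t\sqrt\pi/C_p\ge c_p\sqrt{\log n/n}$. □

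### E.2 Proof of Theorem 5.2: upper bounds

We have $\gamma_\infty\in[2/K,2]\subset\Gamma$, so the error never exceeds 2. The upper bound in (ii) follows from Theorem 4.3(ii).

Let $p$ be even. Put $\mathcal T(\gamma)=\mathbb E(I-\gamma H)^{\otimes p}$, $\varrho=|\mathcal T|^{1/p}$ and $r=R_\infty^{1/p}$. Since $\mathcal T$ is symmetric,
$$|\mathcal T|^k=|\mathbb E\Pi_k^{\otimes p}|\le\mathbb E|\Pi_k|^p,$$
and so $\varrho\le r$.

At learning rate $t\gamma+(1-t)\gamma'$, write each factor as $t(I-\gamma H)+(1-t)(I-\gamma'H)$ and expand $\Pi_k$. A resulting word $W$ with $j$ factors at rate $\gamma$ has coefficient $t^j(1-t)^{k-j}$. Because $p$ is even, its entries satisfy
$$\|W_{xy}\|_p\le|\mathbb EW^{\otimes p}|^{1/p}\le\varrho(\gamma)^j\varrho(\gamma')^{k-j}.$$
Minkowski's inequality now gives
$$r(t\gamma+(1-t)\gamma')\le t\varrho(\gamma)+(1-t)\varrho(\gamma'),\qquad0\le t\le1.$$
Thus $r=\varrho$, and $r$ is convex. Since $r(1/K)\le1-1/K$, Assumption 2.2 holds with $\kappa=1/(2K)$.

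The identity $R_\infty=|\mathcal T|$ also holds for the empirical law, so $|\widetilde R_{\infty,n}-R_\infty|\le|\widetilde{\mathcal T}-\mathcal T|$. The matrix $(I-\gamma H)^{\otimes p}$ is a polynomial in $\gamma$ of degree $p$. Its coefficients are symmetric $d^p\times d^p$ matrices of norm at most $(2K)^p$. For fixed symmetric matrices $X_i$ of this size and independent signs $\epsilon_i$, [19, Theorem 4.1.1] gives
$$\mathbb E\Big|\sum_i\epsilon_iX_i\Big|\le\Big(2\log(2d^p)\,\Big|\sum_iX_i^2\Big|\Big)^{1/2}.$$
Symmetrizing each coefficient yields $\mathbb E\sup_\Gamma|\widetilde{\mathcal T}-\mathcal T|\le C\sqrt{\log(2d)/n}$. Lemma 2.3 finishes the proof. □

### E.3 Proof of Theorem 5.2: lower bounds

*Step 1: a logarithmic bound for every $p$.* Use the coin experiment with $m=d$, $\pi=1$ and
$$H=\operatorname{diag}(1+\zeta_j),\qquad t=\min\Big\{\tfrac14,\ \tfrac12\sqrt{\log(1+d)/n}\Big\}.$$
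If $q_j$ is the mean of bit $j$, then $R_\infty=\max_jf_{q_j}$, where
$$f_q(\gamma)=(1-q)|1-\gamma|^p+q|1-2\gamma|^p.$$
Each $f_q$ is convex, with $f_q(0)=1$, $f_q(1)<1$ and $f_q(2)>1$. On $[1,2]$ it is $C_p$-Lipschitz, and $f_{1/2+t}-f_{1/2}\ge t$. The edges under $P_0$ and $P_j$ thus differ by at least $t/C_p$. This proves the lower bound in (i), whatever the parity of $p$.

From now on, $p$ is not an even integer. We construct a model whose edge moves by a constant when one Hessian is added with probability of order $d^{-\eta}$.

*Step 2: an inequality on the cube.* Call $y\in\{\pm1\}^N$ *even* if $\prod_iy_i=1$, and *odd* otherwise. Let $x$ be uniform on the even vectors. Then $\mathbb E|x^\top y|^p$ equals $\alpha_+$ for even $y$ and $\alpha_-$ for odd $y$, where, with independent signs $\epsilon_i$,
$$\alpha_\pm=\mathbb E\Big[\Big(1\pm\prod_i\epsilon_i\Big)\Big|\sum_i\epsilon_i\Big|^p\Big].$$
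We claim that $\alpha_->\alpha_+$ for some $N=N(p)$.

Let $k$ be the integer with $2k<p<2k+2$. By scaling,
$$\int_0^\infty\Big(\cos(tz)-\sum_{j=0}^k\frac{(-1)^j(tz)^{2j}}{(2j)!}\Big)\frac{dt}{t^{1+p}}=b_p|z|^p .$$
The integral converges absolutely. Also $b_p\ne0$, because the Taylor remainder of the cosine has constant sign.

Take an even $N>p$, substitute $z=\sum_i\epsilon_i$, multiply by $\prod_i\epsilon_i$, and take expectations. The polynomial terms vanish, since their degrees are below $N$. Moreover, $\mathbb E[e^{\mathrm itz}\prod_i\epsilon_i]=(\mathrm i\sin t)^N$. Therefore
$$\frac{b_p}2(\alpha_+-\alpha_-)=(-1)^{N/2}\int_0^\infty\frac{\sin^Nt}{t^{1+p}}\,dt .$$
The right side has opposite signs for $N=2k+2$ and $N=2k+4$, which proves the claim.

Fix such an $N$. Since $\alpha_+>0$, we may put $\lambda=\alpha_-/\alpha_+>1$ and $\tau=\lambda^{-1/12}$, and define $\beta>0$ by $\beta^p\alpha_+=\tau$.

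*Step 3: the base model.* On $\mathbb R^N$, let $H_0=2(I+\beta xx^\top)$. At $\gamma=1/2$ the Jacobian is $-\beta xx^\top$, so $\mathbb E|\Pi_k|^p=\beta^{pk}N^p\alpha_+^{k-1}$. Hence $R_\infty(1/2)=\tau<1$. By Lemma 4.2, the edge $\gamma^*$ of this model exceeds $1/2$. It depends only on $p$.

On $(\mathbb R^N)^{\otimes m}$, let $Q_0$ be the law of the Hessian that acts as $H_0$ on one uniformly chosen tensor factor and as the identity on the others. Given the chosen factors, $\Pi_k$ is a tensor product of $m$ independent products from the base model, with lengths summing to $k$. By Lemma 3.3, $\mathbb E|\Pi_k|^p$ lies between $R^k$ and $N^{5pm/2}R^k$, where $R$ is the value of $R_\infty(\gamma)$ in the base model. So $Q_0$ has edge $\gamma^*$ for every $m$.

*Step 4: a rare reflection.* Put
$$\Sigma=\operatorname{diag}(-1,1,\dots,1),\qquad H_*=2I+\Sigma^{\otimes m},\qquad Q_s=(1-s)Q_0+s\delta_{H_*}.$$
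All these Hessians lie between $I$ and $K_0I$, with $K_0=\max\{3,2+2\beta N\}$. Let $\varepsilon=\lambda^{-m/12}$. We show that $Q_\varepsilon$ has edge at most $1/2$ for large $m$.

Take $\gamma=1/2$ and start from $(1,\dots,1)^{\otimes m}$. The state is always a scalar times a tensor product $y_1\otimes\dots\otimes y_m$ of sign vectors, and all such tensor products have the same norm. The two kinds of step act as follows.

- A step with $H_*$ multiplies the scalar by $-1/2$ and flips the parity of every $y_i$.
- A $Q_0$-step at factor $i$ multiplies the scalar by $-\beta x^\top y_i$ and replaces $y_i$ by the even vector $x$. The conditional $p$-th absolute moment of this multiplier is $\tau$ if $y_i$ was even, and $\tau\lambda$ if it was odd.

Consider $k$ rounds, each made of one $H_*$-step followed by $m$ steps from $Q_0$. This pattern has probability $(\varepsilon(1-\varepsilon)^m)^k$. Given the pattern and the chosen factors, all parities are determined. The $p$-th absolute moment of the scalar is then $(2^{-p}\tau^m)^k\lambda^Z$, where $Z$ counts the $Q_0$-steps that meet an odd vector.

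Each factor is visited in a given round with probability at least $1/2$, independently across rounds. Its first visit in round $j$ meets an odd vector if $j=1$ or if it was also visited in round $j-1$. So $\mathbb EZ\ge km/4$ given the pattern. By Jensen's inequality,
$$L^{k(m+1)}(1/2)\ge\big(\varepsilon(1-\varepsilon)^m2^{-p}\tau^m\lambda^{m/4}\big)^k=\big(2^{-p}(1-\varepsilon)^m\lambda^{m/12}\big)^k.$$
Since $m\varepsilon\to0$, the right side is at least 1 for all $k$ once $m\ge m_0(p)$. Then $R_\infty(1/2)\ge1$, as required.

*Step 5: the risk bound.* Let $\vartheta=\arcsin\sqrt\varepsilon\le2\sqrt\varepsilon$ and $h=\lceil2\vartheta\sqrt n\rceil$. Put $s_j=\sin^2(j\vartheta/h)$ for $0\le j\le h$. Consecutive laws $Q_{s_j}$ have Hellinger affinity at least $\cos(\vartheta/h)$. Their $n$-fold products are therefore at total variation distance at most
$$\big(1-\cos^{2n}(\vartheta/h)\big)^{1/2}\le\sqrt n\,\vartheta/h\le1/2.$$
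For some consecutive pair, the edges differ by at least $(\gamma^*-1/2)/h$. The minimax risk is thus at least $c_p\min\{1,(n\varepsilon)^{-1/2}\}$.

For general $d$, take $m=\lfloor\log_Nd\rfloor$ and extend each Hessian by an identity block. That block has edge 2, so no edge changes. We have $1/\varepsilon\ge\lambda^{-1/12}d^\eta$ with $\eta=\log\lambda/(12\log N)$. This proves (ii) for $d\ge N^{m_0}$. Step 1 covers the finitely many smaller dimensions after decreasing $c$. □

### E.4 Proof of Theorem 5.3

Under $g_0$, the first coordinate decays slowly, and the second direction expands until that coordinate becomes small. The loss $g_1$ restarts this period of expansion.

Let $\chi$ be smooth, even and nondecreasing in $|x|$, with $\chi=0$ for $|x|\le1$ and $\chi=1$ for $|x|\ge2$. Put $\mathcal D=[-10,10]\times[-1,1]$ and
$$g_0(x,y)=\frac{x^2}2+\frac{3y^2}8-\frac{\varepsilon^2}2\chi(x)\Big(1+\cos\frac y\varepsilon\Big),\qquad g_1(x,y)=\frac{(x-10)^2+y^2}8.$$
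The Hessian of $g_0$ is $\operatorname{diag}\big(1,\frac34+\frac12\chi(x)\cos(y/\varepsilon)\big)+O(\varepsilon)$. Fix $\varepsilon\le1/2$ so small that the stated Hessian bounds hold and $\partial_xg_0=h(x,y)\,x$ with $1/2\le h\le1$.

Let $0<\gamma\le2$. A $g_0$-step does not increase $|x|$. It maps $|y|\le1$ to a value of modulus at most $|1-3\gamma/4|+\gamma\varepsilon/2\le1$. A $g_1$-step is a convex combination with $(10,0)$. So both steps preserve $\mathcal D$.

Suppose $s=0$ and $\gamma<2$. Each step multiplies $|x|$ by at most $\max\{|1-\gamma|,1-\gamma/2\}<1$. After a number of steps that is bounded uniformly over $\mathcal D$, the orbit stays in $|x|\le1$. There the Jacobian is $\operatorname{diag}(1-\gamma,1-3\gamma/4)$, so $R_\infty(\gamma)<1$. At $\gamma=2$, the fixed point at the origin gives $R_\infty(2)\ge1$. Hence the edge for $s=0$ is 2.

Now let $s=1/(11n)$. Let $k\ge6$ be the least even integer with $s2^{-p}(5/4)^k\ge1$, so that $k\le C_p\log n$. Put $\gamma=2-1/(2k)>1.9$. The line $y=0$ is invariant, and both Jacobians are diagonal on it.

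Start on this line with $x\in[0,10]$. One $g_1$-step leads to $x\in[4,10]$. The next $k$ steps with $g_0$ each multiply $x$ by $1-\gamma$. They keep $|x|\ge2$, because $(1-1/(2k))^k\ge1/2$. Since $k$ is even, they end with $x\in[0,10]$, and the cycle can be repeated.

In the direction $e_2$, the $g_1$-step has multiplier at least $1/2$, and each $g_0$-step has multiplier of modulus $5\gamma/4-1\ge11/8$. For every $j\ge1$,
$$L^{j(k+1)}(\gamma)\ge\big(s(1-s)^k2^{-p}(11/8)^{pk}\big)^j\ge\big(s2^{-p}(5/4)^k\big)^j\ge1.$$
The edge for this $s$ is therefore at most $2-1/(2k)$. The two sample laws are at total variation distance at most $ns=1/11$, so Le Cam's bound gives a risk of at least $1/(8k)\ge c_p/\log n$. □
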